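\documentclass[11pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\LARGE The universal length bound in convex optimization\smallskip\\ survives computational errors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.} B\"ohm and Daniilidis proved that the proximal-gradient method, alternating projections and averaged projections produce self-contracted sequences in $\R^d$, so that their length obeys a bound independent of the data. We ask whether such a bound persists when every iteration is computed with an error, and show that it does: the errors contribute at most a dimensional constant times their sum. No descent or Kurdyka--\L{}ojasiewicz assumption is made, and the stepsizes may vary freely as long as their supremum is below $2/L$. The reason is that every convex function admits a Lyapunov function, with Lipschitz constant at most $7\cdot19^{2d}$, which decreases along each proximal step by at least the length of that step. Exponential dependence on $d$ is unavoidable.

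\section{Introduction}

A curve is \emph{self-contracted} if its distance to any one of its points does not increase until that point is reached. The name is due to Daniilidis, Ley and Sabourau~\cite{DLS}. By a method going back to Manselli and Pucci~\cite{MP}, it was proved in~\cite{DDDL} that the length of such a curve in $\R^d$ is at most a dimensional constant times its diameter. The resulting constant is of order $d^{O(d)}$, see~\cite{GBR}. B\"ohm and Daniilidis~\cite{BD} then observed that the proximal-gradient method, and with it alternating and averaged projections, generates self-contracted sequences. This gives a length bound in which neither the functions, nor the sets, nor the stepsizes appear. Convergence alone would not give such a bound: the Nesterov flow can converge with infinite length~\cite{Ryu}.\smallskip

These results concern exact iterations. The classical convergence theory, on the other hand, tolerates summable errors~\cite{R76,CW}. It is therefore natural to ask:
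\begin{quote}
\emph{Do the iterates still have finite length under summable errors? If so, is the price of an error bounded independently of the problem?}
\end{quote}
The positive answers we know of need further hypotheses, such as a solution set with nonempty interior~\cite{Co}, or a Kurdyka--\L{}ojasiewicz (K\L) inequality together with sufficient decrease of the objective~\cite{ABS,FGP}. The K\L{} inequality can fail for smooth convex functions in the plane~\cite{BDLM}. The $\lambda$-curves of~\cite{DDD} allow a defect proportional to the distance between the points compared, which does not cover additive errors.\smallskip

The difficulty is the loss of monotonicity. If the objective still decreased along the iterates, one could append the accumulated error as an extra coordinate and apply the rectifiability theorem for normed spaces~\cite{ST}. But a small error in a steep direction can undo the decrease gained over a long journey. Restarting the exact bound after each error only leads to the sum of the distances of all iterates to the solution set, which may diverge.\smallskip

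We answer both questions affirmatively. In fact we construct, for every objective $F$, a function $V$ whose Lipschitz constant depends only on $d$ and which satisfies
\[
\norm{x-x^+}\le V(x)-V(x^+)
\]
for all the steps $x\mapsto x^+$ considered in~\cite{BD} simultaneously (Theorem~\ref{thm:main}). Stability under errors follows at once. So do a universal $L^1$ estimate for forced subgradient flows, a substitute for the K\L{} inequality, and the near-optimality of nested projections as a matching. By treating part of a long step as an error, we also reach stepsizes close to $2/L$, where even the exact iterates need not be self-contracted (Theorem~\ref{thm:long}).\smallskip

The proof does not use the known length bounds. We show that a sequence which is too long contains many points, each almost equidistant from all the following ones, and that $\R^d$ has no room for them. For exact self-contracted sequences, the idea of extracting such a configuration is due to Zolotov~\cite[Lemma~11]{Z}. What is new here is the extraction itself, an iterated stopping-time argument in the spirit of Riesz's rising sun lemma, which does not need the objective to decrease. The argument also applies in more general metric spaces, see Remark~\ref{rem:metric}.

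\section{Preliminaries}

We work in $\R^d$ with its Euclidean norm. We write $d_C$ for the distance to a set $C$, with $d_\emptyset=+\infty$, and $P_C$ for the projection onto $C$ when $C$ is nonempty, closed and convex. Throughout,
\[
K=K_d:=7\cdot19^{2d}.
\]
The following definition isolates the property on which the argument of~\cite{BD} rests.

\begin{definition}[$F$-step]
Let $F:\R^d\to\R\cup\{+\infty\}$ be any function. A pair $(a,b)$ of points is an \emph{$F$-step} if
\[
\norm{b-z}\le\norm{a-z}\qquad\text{for all $z$ with } F(z)\le F(b).
\]
\end{definition}

Every pair $(x,x)$ is an $F$-step. If $F$ is convex, then
\begin{equation}\label{eq:normal}
(x+t\xi,\,x)\ \text{ is an $F$-step for all }\xi\in\partial F(x)\text{ and }t\ge0,
\end{equation}
because $F(z)\le F(x)$ implies $\langle\xi,z-x\rangle\le0$. Alternating $F$-steps with arbitrary displacements produces sequences of the following kind.

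\begin{definition}[self-contractedness up to errors]
A sequence $x_0,\dots,x_N$ is \emph{self-contracted up to the errors} $\eps_1,\dots,\eps_N\ge0$ if there is a function $F$ such that, for $1\le k\le N$ and $0\le j\le N$,
\begin{equation}\label{eq:sce}
F(x_j)\le F(x_k)\quad\Longrightarrow\quad\norm{x_k-x_j}\le\norm{x_{k-1}-x_j}+\eps_k .
\end{equation}
\end{definition}

When the errors vanish and $F(x_k)$ strictly decreases, \eqref{eq:sce} is ordinary self-contractedness. In general the values $F(x_k)$ may come in any order.

\section{Inexact proximal-gradient generates iterates of finite length}

Let $g:\R^d\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $f:\R^d\to\R$ be convex with $L$-Lipschitz gradient, $L>0$. To minimize $F=f+g$ one iterates the operators
\[
T_\alpha(x):=\prox_{\alpha g}\bigl(x-\alpha\nabla f(x)\bigr),\qquad\alpha>0 .
\]

\begin{algo}[Inexact Proximal-Gradient Method]\label{alg:main}
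Given $x_0\in\R^d$, stepsizes $\alpha_k>0$ and tolerances $\eps_k\ge0$, choose any points satisfying
\[
\norm{x_{k+1}-T_{\alpha_k}(x_k)}\le\eps_k,\qquad\forall k\ge0 .
\]
\end{algo}

Since the proximal map is nonexpansive, this model includes errors in the gradient as well as in the proximal map.

\subsection{Short stepsizes and backtracking}

Call $\alpha$ \emph{admissible at $x$} if $x^+=T_\alpha(x)$ passes the backtracking test
\[
f(x^+)\le f(x)+\langle\nabla f(x),x^+-x\rangle+\tfrac1{2\alpha}\norm{x^+-x}^2 .
\]
Every $\alpha\le1/L$ is admissible. For admissible $\alpha$ it is known (\cite[Lemma~2.3]{BT}, see also~\cite[Section~3]{BD}) that
\[
F(x^+)+\tfrac1{2\alpha}\norm{x^+-z}^2\le F(z)+\tfrac1{2\alpha}\norm{x-z}^2,\qquad\forall z\in\R^d .
\]
In particular, $(x,x^+)$ is an $F$-step.

\begin{theorem}[Main result]\label{thm:main}
Let $F:\R^d\to\R\cup\{+\infty\}$ be any function and $\Sol=\argmin F$.
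\begin{enumerate}[(a)]
\item There is a $K$-Lipschitz function $V:\R^d\to\R$ such that
\begin{equation}\label{eq:V}
\norm{a-b}\le V(a)-V(b)\qquad\text{for every $F$-step }(a,b).
\end{equation}
If $\Sol\neq\emptyset$, it can be chosen with $0\le V\le K d_\Sol$.
\item If $F=f+g$ as above and each $\alpha_k$ is admissible at $x_k$, then the iterates of Algorithm~\ref{alg:main} satisfy, for every $N$,
\[
\sum_{k<N}\norm{x_{k+1}-x_k}\le K\min\bigl\{\norm{x_N-x_0},\,d_\Sol(x_0)\bigr\}+(K+1)\sum_{k<N}\eps_k .
\]
\end{enumerate}
\end{theorem}

Thus summable errors give finite length as soon as the problem has a solution or the iterates have a cluster point. We prepare the proof with three lemmas. The first one contains all the Euclidean geometry that we need.

\begin{lemma}[Almost equidistant chains]\label{lem:chain}
Let $p_1,\dots,p_q\in\R^d$ be distinct points such that
\begin{equation}\label{eq:chain}
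\bigl|\,\norm{p_n-p_i}-\norm{p_j-p_i}\,\bigr|\le6^{\,i-j}\norm{p_n-p_j}\qquad\text{whenever } i<j<n .
\end{equation}
Then $q\le2d+1$.
\end{lemma}

\begin{proof}
Put $r_i=\norm{p_i-p_{i+1}}$ and $u_i=(p_i-p_{i+1})/r_i$. For $n\ge i+2$, condition~\eqref{eq:chain} and the triangle inequality give
\[
\norm{p_n-p_i}\le r_i+\tfrac16\norm{p_n-p_{i+1}},\qquad\norm{p_n-p_{i+1}}\le r_i+\norm{p_n-p_i}.
\]
Hence $\norm{p_n-p_i}\le\frac75r_i$ and $\norm{p_n-p_{i+1}}\le\frac{12}5r_i$. For $i+2\le j<q$ we have
\[
2r_ir_j\langle u_i,u_j\rangle=\bigl(\norm{p_{j+1}-p_i}^2-\norm{p_j-p_i}^2\bigr)-\bigl(\norm{p_{j+1}-p_{i+1}}^2-\norm{p_j-p_{i+1}}^2\bigr).
\]
Factoring both differences of squares and using~\eqref{eq:chain}, we obtain
\[
|\langle u_i,u_j\rangle|\le\tfrac75\,6^{\,i-j}+\tfrac{12}5\,6^{\,i+1-j}=\tfrac{79}5\,6^{\,i-j}.
\]
Suppose that $q\ge2d+2$ and consider the Gram matrix of the $d+1$ unit vectors $u_1,u_3,\dots,u_{2d+1}$. In each row, the absolute values of the off-diagonal entries add up to at most
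\[
2\cdot\tfrac{79}5\sum_{l\ge1}36^{-l}=\tfrac{158}{175}<1 .
\]
The matrix is therefore invertible, which is impossible for $d+1$ vectors of $\R^d$.
\end{proof}

A \emph{block} is a set of integers $(\sigma,\tau]=\{\sigma+1,\dots,\tau\}$ with $0\le\sigma<\tau\le N$. Its \emph{chord} is $\norm{x_\sigma-x_\tau}$. For nonnegative weights $\mu=(\mu_1,\dots,\mu_N)$ we write $\mu(\sigma,\tau)=\sum_{\sigma<k\le\tau}\mu_k$. The next lemma is the only place where the disorder of the values $F(x_k)$ has to be dealt with.

\begin{lemma}[Stopping times]\label{lem:blocks}
Let $x_0,\dots,x_N$ satisfy~\eqref{eq:sce} and let $\mu_k\ge\eps_k$ for all $k$. Every block $(a,b]$ can be partitioned into blocks $(\sigma,\tau]$ so that:
\begin{enumerate}[(i)]
\item $\norm{x_t-x_\tau}>\mu(t,\tau)$ whenever $\sigma<t<\tau$;
\item $\displaystyle\sum_{\sigma<k\le\tau}\bigl|\,\norm{x_k-x_\tau}-\norm{x_{k-1}-x_\tau}\,\bigr|\le\norm{x_\sigma-x_\tau}+2\eps(\sigma,\tau)$;
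\item the chords add up to at most $\norm{x_a-x_b}+2\mu(a,b)$;
\item if $\mu_b\ge\norm{x_b-x_{b-1}}$, then the rightmost block is $\{b\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We proceed backwards from $\tau=b$. Given $\tau>a$, let $\sigma$ be the largest integer $t\in[a,\tau)$ with $\norm{x_t-x_\tau}\le\mu(t,\tau)$, and let $\sigma=a$ if there is none. If $\sigma>a$, repeat with $\sigma$ in place of $\tau$. Properties (i) and (iv) hold by construction.

Every block except the leftmost one, say $(a,c]$, has chord at most $\mu(\sigma,\tau)$. These chords add up to at most $\mu(c,b)$, and consequently $\norm{x_a-x_c}\le\norm{x_a-x_b}+\mu(c,b)$. This proves (iii).

For (ii), we claim that $F(x_t)>F(x_\tau)$ whenever $\sigma<t<\tau$. Otherwise, take the largest such $t$ with $F(x_t)\le F(x_\tau)$. Then $F(x_t)\le F(x_k)$ for all $k\in(t,\tau]$. Adding the inequalities~\eqref{eq:sce} with $j=t$ over these $k$ yields
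\[
\norm{x_\tau-x_t}\le\eps(t,\tau)\le\mu(t,\tau),
\]
contrary to (i). By the claim, \eqref{eq:sce} applies with $j=\tau$ to every $k\in(\sigma,\tau]$. So $r_k:=\norm{x_k-x_\tau}$ satisfies $r_k-r_{k-1}\le\eps_k$, whence $|r_k-r_{k-1}|\le r_{k-1}-r_k+2\eps_k$. Summation gives (ii).
\end{proof}

We now apply this decomposition repeatedly, each time adding to the weights the motion that has already been brought under control.

\begin{lemma}\label{lem:core}
If $x_0,\dots,x_N\in\R^d$ is self-contracted up to errors with sum $E$, then
\[
\sum_{k=1}^N\norm{x_k-x_{k-1}}\le19^{2d}\bigl(\norm{x_N-x_0}+5E\bigr).
\]
\end{lemma}

\begin{proof}
Start from the partition $\mathcal P_0=\{(0,N]\}$ and the weights $\mu^1=\eps$. For $l\ge1$, obtain $\mathcal P_l$ by applying Lemma~\ref{lem:blocks} with the weights $\mu^l$ to each block of $\mathcal P_{l-1}$. Let $\tau_l(k)$ be the right endpoint of the block of $\mathcal P_l$ containing $k$, and set
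\[
\nu^l_k:=\bigl|\,\norm{x_k-x_{\tau_l(k)}}-\norm{x_{k-1}-x_{\tau_l(k)}}\,\bigr|,\qquad\mu^{l+1}:=6(\mu^l+\nu^l).
\]
Note that $\mu^l\ge\eps$ for all $l$, and $\mu^j\ge6^{\,j-i}\nu^i$ for $i<j$. Put $m=2d+1$.\smallskip

\emph{Step 1: all blocks of $\mathcal P_m$ are singletons.} Suppose that $k<\tau_m(k)$ for some $k$. Set $t_l=\tau_l(k)$ for $1\le l\le m$, and $t_{m+1}=k$. The partitions refine each other, so $t_1\ge\dots\ge t_m>k$. For $l\le m$,
\[
\mu^{l+1}_{t_l}\ge\nu^l_{t_l}=\norm{x_{t_l}-x_{t_l-1}},
\]
so $\{t_l\}$ is a block of $\mathcal P_{l+1}$ by (iv). Hence $t_1>t_2>\dots>t_{m+1}$.

Let $p_l=x_{t_l}$. If $j<n$, then $k\le t_n<t_j$, and (i) applied to the block of $\mathcal P_j$ containing $k$ gives
\[
\mu^j(t_n,t_j)<\norm{p_n-p_j}.
\]
In particular the points $p_l$ are distinct. If moreover $i<j$, then $(t_n,t_j]$ lies in the block of $\mathcal P_i$ with right endpoint $t_i$. Therefore
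\[
\bigl|\,\norm{p_n-p_i}-\norm{p_j-p_i}\,\bigr|\le\nu^i(t_n,t_j)\le6^{\,i-j}\mu^j(t_n,t_j)\le6^{\,i-j}\norm{p_n-p_j}.
\]
We have found $2d+2$ points satisfying~\eqref{eq:chain}, in contradiction with Lemma~\ref{lem:chain}.\smallskip

\emph{Step 2: growth of the weights.} Let $A_l$ be the sum of the chords of $\mathcal P_l$, and put
\[
B_l=\mu^l(0,N),\qquad Z_l=A_{l-1}+3B_l+2E .
\]
By (iii) we have $A_l\le A_{l-1}+2B_l$, and by (ii) we have $\nu^l(0,N)\le A_l+2E$. It follows that
\[
A_l+2E\le Z_l\qquad\text{and}\qquad B_{l+1}\le6(B_l+A_l+2E)\le6Z_l .
\]
Thus $Z_{l+1}\le19Z_l$, while $Z_1=\norm{x_N-x_0}+5E$. By Step~1, the length of the sequence equals $A_m$, and $A_m\le Z_m\le19^{2d}Z_1$.
\end{proof}

To pass from this estimate to a function, we adapt Rockafellar's construction of a potential for a cyclically monotone relation~\cite{R66}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Consider a point $x$ and a nonempty finite list of $F$-steps $(a_1,b_1),\dots,(a_N,b_N)$. Put $b_0=x$ and $E=\sum_{k=1}^N\norm{a_k-b_{k-1}}$. If $F(b_j)\le F(b_k)$, then
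\begin{equation}\label{eq:list}
\norm{b_k-b_j}\le\norm{a_k-b_j}\le\norm{b_{k-1}-b_j}+\norm{a_k-b_{k-1}} .
\end{equation}
So Lemma~\ref{lem:core} applies to $b_0,\dots,b_N$ and gives
\begin{equation}\label{eq:listbound}
\sum_{k=1}^N\norm{a_k-b_k}\le E+19^{2d}\bigl(\norm{b_N-x}+5E\bigr).
\end{equation}
Let $\psi=\norm{\cdot}$ if $\Sol=\emptyset$, and $\psi=0$ otherwise. Define
\[
V(x):=\sup\Bigl\{\sum_{k=1}^N\norm{a_k-b_k}-KE-K\psi(b_N)\Bigr\},
\]
the supremum being taken over all lists. Each expression depends on $x$ only through the term $-K\norm{a_1-x}$. Hence $V$ is finite and $K$-Lipschitz provided it is finite at one point.

If $\Sol=\emptyset$, then \eqref{eq:listbound} shows that $V(0)\le0$. If $x\in\Sol$, adding the inequalities~\eqref{eq:list} with $j=0$ gives $\norm{b_N-x}\le E$, so \eqref{eq:listbound} shows that $V(x)\le0$. When $\Sol\ne\emptyset$, the list consisting of the single step $(y,y)$ also shows that $V(y)\ge0$ for every $y$. Thus $0\le V\le Kd_\Sol$ in that case.

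Finally, let $(a,b)$ be an $F$-step. Placing it in front of a list used for $x=b$ produces a list for $x=a$ with the same $E$ and the same last point. Hence $V(a)\ge\norm{a-b}+V(b)$.\smallskip

(b) Since $(x_k,T_{\alpha_k}(x_k))$ is an $F$-step and $V$ is $K$-Lipschitz,
\begin{equation}\label{eq:onestep}
\norm{x_k-T_{\alpha_k}(x_k)}\le V(x_k)-V(x_{k+1})+K\eps_k .
\end{equation}
Add $\eps_k$ to both sides and sum over $k<N$. The difference $V(x_0)-V(x_N)$ is bounded both by $K\norm{x_N-x_0}$ and by $Kd_\Sol(x_0)$.
\end{proof}

\begin{remark}[Metric spaces]\label{rem:metric}
Write $|xy|$ for the distance in a metric space $X$ and fix $\beta\in(0,1)$. As in~\cite{Z}, a subset is called $\mathrm{SRA}(\beta)$ if all its triples satisfy $|xy|\le\max\{|xz|+\beta|zy|,\ \beta|xz|+|zy|\}$. Suppose that such subsets of $X$ have bounded cardinality, as is the case in compact Riemannian manifolds~\cite[Theorems~3--5]{Z}. Then Lemma~\ref{lem:core} and Theorem~\ref{thm:main}(a) hold in $X$, with constants depending only on $\beta$ and that bound.

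Indeed, replace $6$ by $M=\max\{3,1/\beta\}$ throughout. Only Lemma~\ref{lem:chain} needs a substitute. Colour a triple $i<j<n$ of a chain red if $|p_jp_n|\le|p_ip_j|+\beta|p_ip_n|$, and blue otherwise. Since $1/M\le\beta$, a subchain with only red triples is $\mathrm{SRA}(\beta)$, so its size is bounded. Since $M\ge3$, every ratio $|p_ip_n|/|p_ip_j|$ lies in $[\frac12,2]$. In a subchain with only blue triples, consecutive distances therefore grow at least by the factor $1+\beta/2$, yet never exceed four times the first one. Its size is thus bounded too, and Ramsey's theorem bounds the size of the whole chain.
\end{remark}

\subsection{Long stepsizes}

For stepsizes close to $2/L$, self-contractedness fails even for exact gradient descent~\cite{GBR}. The length bound nevertheless persists.

\begin{theorem}\label{thm:long}
Assume that $\Sol=\argmin(f+g)\ne\emptyset$ and that $0<\alpha_k\le(2-\gamma)/L$ for all $k$, where $0<\gamma\le1$. Then the iterates of Algorithm~\ref{alg:main} satisfy
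\[
\sum_{k\ge0}\norm{x_{k+1}-x_k}\le\frac{18K^2}{\gamma}\Bigl(d_\Sol(x_0)+\sum_{k\ge0}\eps_k\Bigr).
\]
\end{theorem}

The order $1/\gamma$ is optimal: for $f(x)=Lx^2/2$ on $\R$, $g=0$ and $\alpha_k=(2-\gamma)/L$, the exact iterates have length $(2-\gamma)|x_0|/\gamma$. In the proof we regard a long step as an inexact proximal step for $F$, a viewpoint familiar from~\cite{SS}. We also use the known decrease of the subgradient norm along the method (cf.~\cite{THG}), which we rederive with a remainder term.

\begin{proof}
Put $\rho(x)=\inf\{\norm\xi:\xi\in\partial F(x)\}$ and $G_\alpha(x)=(x-T_\alpha(x))/\alpha$. Let $0<\alpha\le(2-\gamma)/L$. The Baillon--Haddad inequality
\[
\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\tfrac1L\norm{\nabla f(x)-\nabla f(y)}^2
\]
(see~\cite[Chapter~18]{BC}) shows that $T_\alpha$ is nonexpansive, so $G_\alpha$ is $(2/\alpha)$-Lipschitz. If $\xi\in\partial F(x)$, then $x=\prox_{\alpha g}(x-\alpha\nabla f(x)+\alpha\xi)$. Therefore
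\begin{equation}\label{eq:G}
\norm{G_\alpha(x)}\le\rho(x).
\end{equation}
Next let $x^+=T_\alpha(x)$ and $\delta=\nabla f(x)-\nabla f(x^+)$. Then $G_\alpha(x)-\delta\in\partial F(x^+)$, and by~\eqref{eq:normal},
\begin{equation}\label{eq:shift}
(x-\alpha\delta,\ x^+)\ \text{ is an $F$-step.}
\end{equation}
Moreover $\langle G_\alpha(x),\delta\rangle\ge\norm\delta^2/(\alpha L)$ and $\frac2{\alpha L}-1\ge\frac\gamma2$, so
\begin{equation}\label{eq:rho}
\rho(x^+)^2\le\norm{G_\alpha(x)-\delta}^2\le\norm{G_\alpha(x)}^2-\tfrac\gamma2\norm\delta^2 .
\end{equation}
By~\eqref{eq:G} and~\eqref{eq:rho}, exact steps do not increase $\rho$.

Denote by $x_k^+,G_k,\delta_k$ these objects for $x=x_k$ and $\alpha=\alpha_k$. We may assume that $R:=d_\Sol(x_0)+\sum_k\eps_k$ is finite. Fix $N$ and put
\[
s_k=\alpha_k\norm{G_k},\qquad\ell=\sum_{k<N}s_k,\qquad D_k=\norm{G_k}-\rho(x_k^+)\ge0 .
\]
Let $J=\{k<N:\alpha_k>1/L\}$, and let $i<j$ be consecutive elements of $J$. Starting from $x_i^+$, perform exact steps with the stepsizes $\alpha_{i+1},\dots,\alpha_{j-1}$. The resulting point $y$ satisfies $\rho(y)\le\rho(x_i^+)$ and $\norm{y-x_j}\le\sum_{i\le k<j}\eps_k$. Since $G_{\alpha_j}$ is $2L$-Lipschitz, \eqref{eq:G} gives
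\[
\norm{G_j}\le\rho(x_i^+)+2L\sum_{i\le k<j}\eps_k .
\]
For $j=\min J$, comparison with the common fixed point $y=P_\Sol(x_0)$ gives in the same way $\norm{G_j}\le2L(d_\Sol(x_0)+\sum_{k<j}\eps_k)$. Adding these inequalities, we get $\sum_{k\in J}D_k\le2LR$.

By~\eqref{eq:rho} we have $\norm{\delta_k}^2\le\frac4\gamma\norm{G_k}D_k$, hence $(\alpha_k\norm{\delta_k})^2\le\frac8{\gamma L}s_kD_k$. The Cauchy--Schwarz inequality now yields
\[
\sum_{k\in J}\alpha_k\norm{\delta_k}\le4\sqrt{\ell R/\gamma}.
\]
For $k\notin J$ we use~\eqref{eq:onestep}. For $k\in J$, \eqref{eq:V} and~\eqref{eq:shift} give
\[
s_k\le V(x_k)-V(x_{k+1})+K\eps_k+(K+1)\alpha_k\norm{\delta_k}.
\]
Summing over $k<N$, we find
\[
\ell\le KR+4(K+1)\sqrt{\ell R/\gamma}\le KR+\frac\ell2+\frac{8(K+1)^2R}\gamma .
\]
The first $N$ steps thus have length at most $\ell+R\le17(K+1)^2R/\gamma\le18K^2R/\gamma$.
\end{proof}

\subsection{Proximal points, gradient steps and forced flows}

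If $f=0$, every stepsize is admissible, so Theorem~\ref{thm:main}(b) covers the proximal-point algorithm with arbitrary parameters and the summable errors of~\cite{R76}. If $g=0$, both theorems apply to the scheme $x_{k+1}=x_k-\alpha_k(\nabla f(x_k)+e_k)$, with $\eps_k=\alpha_k\norm{e_k}$.

The same function $V$ works in continuous time. The result is an $L^1$ counterpart, in finite dimension, of the $L^2$ estimate of Brezis~\cite[Th\'eor\`eme~3.6]{Br}.

\begin{corollary}[Forced subgradient flows]
Let $F$ be proper, convex and lower semicontinuous, and let $u\in L^1(0,T;\R^d)$. Every absolutely continuous solution of $\dot x+\partial F(x)\ni u$ on $[0,T]$ satisfies
\[
\int_0^T\norm{\dot x}\,dt\le K\min\bigl\{\norm{x(T)-x(0)},\,d_\Sol(x(0))\bigr\}+(K+1)\int_0^T\norm u\,dt .
\]
\end{corollary}

\begin{proof}
The function $V\circ x$ is absolutely continuous. At almost every $t$, both $x$ and $V\circ x$ are differentiable and $\xi:=u(t)-\dot x(t)\in\partial F(x(t))$. As $h\downarrow0$ we have $x(t-h)=x(t)+h\xi-hu(t)+o(h)$. By~\eqref{eq:normal} and~\eqref{eq:V},
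\[
V(x(t-h))\ge V(x(t))+h\norm\xi-Kh\norm{u(t)}-o(h).
\]
Hence $\norm{\dot x}\le-(V\circ x)'+(K+1)\norm u$ almost everywhere, and it remains to integrate.
\end{proof}

\subsection{A substitute for the Kurdyka--\L{}ojasiewicz inequality}

For differentiable $F$, the K\L{} inequality asks for a continuous function of the special form $W=\varphi\circ F$, vanishing on $\Sol$, such that $\langle\nabla W,\nabla F\rangle\ge\norm{\nabla F}$ at the nearby points outside $\Sol$. Convexity does not guarantee its existence~\cite{BDLM}. Even for $F(s,t)=s^2+\kappa t^2$ with $\kappa\ge1$, such a $W$ has Lipschitz constant at least $\sqrt\kappa$, because $\norm{\nabla F}$ varies by this factor on each level curve. Both obstructions disappear once $W$ is allowed to vary along the level sets of $F$.

\begin{corollary}
Let $F:\R^d\to\R$ be convex and of class $C^1$, with $\Sol\ne\emptyset$. There is a $3K$-Lipschitz function $W\ge0$ which vanishes on $\Sol$, is of class $C^\infty$ on $\Omega=\R^d\setminus\Sol$, and satisfies
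\[
\langle\nabla W,\nabla F\rangle\ge\norm{\nabla F}\qquad\text{on }\Omega .
\]
\end{corollary}

\begin{proof}
The field $\mathbf n=\nabla F/\norm{\nabla F}$ is continuous on $\Omega$. By~\eqref{eq:normal} and~\eqref{eq:V}, we have $\langle\nabla V,\mathbf n\rangle\ge1$ wherever $V$ is differentiable, hence almost everywhere in $\Omega$. We smooth $V$ as is customary for Lyapunov functions, cf.~\cite{CLS}.

Take a locally finite smooth partition of unity $\{\chi_i\}_{i\ge1}$ on $\Omega$, with compact supports. Let $V_i\ge0$ be a mollification of $V$ at a scale so small that, on the support of $\chi_i$,
\[
\langle\nabla V_i,\mathbf n\rangle\ge\tfrac34,\qquad|V_i-V|\le d_\Sol,\qquad|V_i-V|\,\norm{\nabla\chi_i}\le2^{-i-2}.
\]
Put $W=2\sum_i\chi_iV_i$ on $\Omega$ and $W=0$ on $\Sol$. On $\Omega$,
\[
\nabla W=2\sum_i\chi_i\nabla V_i+2\sum_i(V_i-V)\nabla\chi_i ,
\]
so $\langle\nabla W,\mathbf n\rangle\ge1$ and $\norm{\nabla W}\le2K+\frac12$. Since $0\le W\le2(K+1)d_\Sol$, the function $W$ is continuous on $\R^d$. As it vanishes off $\Omega$, it is $3K$-Lipschitz.
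\end{proof}

\subsection{Dependence on the dimension}

We have not optimized the base of the exponential in $K_d$. The following elementary example, which involves no errors and is included only to calibrate the constant, shows that some exponential is needed in both parts of Theorem~\ref{thm:main}.

\begin{proposition}
For every $d$ there are a polyhedral convex function $F$ on $\R^d$ and an exact proximal sequence $p_0,\dots,p_n$, with $p_0\ne p_n\in\Sol$, whose length is $(9/8)^{d-1}\norm{p_0-p_n}$.
\end{proposition}

\begin{proof}
Call a polygonal path with edges $v_i=p_i-p_{i-1}\ne0$ \emph{strict} if $\langle v_i,p_k-p_i\rangle>0$ for all $1\le i<k\le n$. A segment in $\R$ is strict. Given a strict path in $\R^d$, let $e$ be the new unit coordinate vector of $\R^{d+1}$. Keep the second half of each edge $v_i$, and replace the first half by $2m$ edges
\[
\frac{w_i^\pm}{4m},\qquad w_i^\pm=v_i\pm\tfrac34\norm{v_i}e,
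\]
with alternating signs. The endpoints are unchanged and the length is multiplied by $9/8$.

The new path is strict for large $m$. For a retained half-edge the condition is inherited, since later vertices project onto later points of the old path. Consider a tilted edge ending at $y$, and a later vertex $z$. If $z$ comes $l\ge1$ edges later in the same zigzag, then $\langle w_i^\pm,z-y\rangle\ge(l-\frac9{16})\norm{v_i}^2/(4m)>0$. Otherwise $\langle w_i^\pm,z-y\rangle\ge\frac12\norm{v_i}^2-O(1/m)$. By induction, $\R^d$ contains a strict path with the required length.

For such a path and $t>1$, set
\[
h_i=\sum_{l>i}t^{-l}\norm{v_l}^2,\qquad A_i(x)=h_i-t^{-i}\langle v_i,x-p_i\rangle,\qquad F=\max\{0,A_1,\dots,A_n\}.
\]
We have $A_i(p_k)=h_k$ for $k\in\{i-1,i\}$. Let $t$ be large. For $k>i$, strictness gives $A_i(p_k)<0$. For $k<i-1$, we have $A_i(p_k)=O(t^{-i})$, which is smaller than $h_k\ge t^{-k-1}\norm{v_{k+1}}^2$. Thus $F(p_i)=h_i$ and $-t^{-i}v_i\in\partial F(p_i)$, that is, $p_i=\prox_{t^iF}(p_{i-1})$. Finally, $F(p_n)=0=\min F$.
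\end{proof}

\section{Inexact projection algorithms}

All the sets onto which we project in this section are nonempty, closed and convex.

\subsection{Alternating projections with errors}

\begin{algo}[Inexact Alternating Projections]\label{alg:AP}
Given $A,B\subset\R^d$, a point $x_0$ and tolerances $\eta_k\ge0$, choose
\[
\norm{y_{k+1}-P_A(x_k)}\le\eta_k,\qquad\norm{x_{k+1}-P_B(y_{k+1})}\le\eta_k,\qquad\forall k\ge0 .
\]
\end{algo}

\begin{corollary}
Assume that $\Sol=\argmin_Bd_A$ is nonempty and that $\sum_k\eta_k<\infty$. Then both sequences of Algorithm~\ref{alg:AP} have finite length, and
\[
\sum_{k\ge0}\norm{x_{k+1}-x_k}\le Kd_\Sol(x_0)+2(K+1)\sum_{k\ge0}\eta_k .
\]
\end{corollary}

\begin{proof}
As in~\cite{BD}, take $f=\frac12d_A^2$ and let $g$ be the indicator function of $B$. Then $L=1$ and $T_1=P_BP_A$, so Theorem~\ref{thm:main}(b) applies with $\eps_k=2\eta_k$. For the other sequence, use $\norm{y_{k+2}-y_{k+1}}\le\norm{x_{k+1}-x_k}+\eta_k+\eta_{k+1}$.
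\end{proof}

Here $\Sol=A\cap B$ whenever the sets meet, and no regularity of the intersection is required. The two sequences must be measured separately: the interlaced sequence can have infinite length even without errors~\cite[Example~5.5]{BTT}.

\subsection{Averaged projections with errors}

\begin{algo}[Inexact Relaxed Averaged Projections]\label{alg:AV}
Given $C_1,\dots,C_n\subset\R^d$, a point $x_0$, tolerances $\eta_k\ge0$ and parameters $\lambda_k\in(0,2-\gamma]$ with $0<\gamma\le1$, choose
\[
\norm{y_k^i-P_{C_i}(x_k)}\le\eta_k,\qquad x_{k+1}=(1-\lambda_k)x_k+\frac{\lambda_k}n\sum_{i=1}^ny_k^i,\qquad\forall k\ge0 .
\]
\end{algo}

\begin{corollary}
If $\Sol=\argmin\sum_id_{C_i}^2$ is nonempty, the iterates of Algorithm~\ref{alg:AV} have length at most $18K^2\gamma^{-1}\bigl(d_\Sol(x_0)+2\sum_k\eta_k\bigr)$, whatever the number of sets.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:long} with $f=\frac1{2n}\sum_id_{C_i}^2$, $g=0$, $L=1$, $\alpha_k=\lambda_k$ and $\eps_k=2\eta_k$.
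\end{proof}

\subsection{Projections onto nested sets}

Our last consequence involves no iteration. Matching arbitrary points with their own projections onto nested convex sets is optimal up to a factor that does not depend on the number of points.

\begin{corollary}
Let $C_1\supset\dots\supset C_n$, let $a_1,\dots,a_n\in\R^d$ and put $b_i=P_{C_i}(a_i)$. For every permutation $\pi$,
\[
\sum_{i=1}^n\norm{a_i-b_i}\le K\sum_{i=1}^n\norm{a_i-b_{\pi(i)}} .
\]
\end{corollary}

\begin{proof}
Let $F(z)$ be the number of indices $j$ with $z\notin C_j$. By nestedness, $F(z)\le F(b_i)$ implies $z\in C_i$, so each $(a_i,b_i)$ is an $F$-step. By~\eqref{eq:V}, the left-hand side is at most $\sum_i\bigl(V(a_i)-V(b_{\pi(i)})\bigr)$, and $V$ is $K$-Lipschitz.
\end{proof}

The length bound for successive projections onto nested sets is the special case in which $a_{i+1}=b_i$ and $\pi$ is a cyclic shift.

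\paragraph{Conclusion.} The length bounds of~\cite{BD} come from a single Lipschitz function that depends only on the sublevel sets of the objective, and this is why they withstand errors. The best Lipschitz constant valid in $\R^d$ lies between $(9/8)^{d-1}$ and $7\cdot19^{2d}$. We do not know whether it grows at the same exponential rate as the best constant for exact self-contracted sequences.

\begin{thebibliography}{99}\small

\bibitem{ABS} H.~Attouch, J.~Bolte, B.~F.~Svaiter, Convergence of descent methods for semi-algebraic and tame problems, \emph{Math. Program.} 137 (2013), 91--129.

\bibitem{BC} H.~H.~Bauschke, P.~L.~Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BTT} H.~H.~Bauschke, T.~T.~Tung, The G\"unt\"urk--Thao theorem revisited: polyhedral cones and limiting examples, arXiv:2601.07002.

\bibitem{BT} A.~Beck, M.~Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, \emph{SIAM J. Imaging Sci.} 2 (2009), 183--202.

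\bibitem{BD} A.~B\"ohm, A.~Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, \emph{J. Convex Anal.} 29 (2022), 119--128.

\bibitem{BDLM} J.~Bolte, A.~Daniilidis, O.~Ley, L.~Mazet, Characterizations of \L{}ojasiewicz inequalities: subgradient flows, talweg, convexity, \emph{Trans. Amer. Math. Soc.} 362 (2010), 3319--3363.

\bibitem{Br} H.~Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{CLS} F.~H.~Clarke, Yu.~S.~Ledyaev, R.~J.~Stern, Asymptotic stability and smooth Lyapunov functions, \emph{J. Differential Equations} 149 (1998), 69--114.

\bibitem{Co} P.~L.~Combettes, Quasi-Fej\'erian analysis of some optimization algorithms, in \emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}, Elsevier, 2001, 115--152.

\bibitem{CW} P.~L.~Combettes, V.~R.~Wajs, Signal recovery by proximal forward-backward splitting, \emph{Multiscale Model. Simul.} 4 (2005), 1168--1200.

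\bibitem{DDDL} A.~Daniilidis, G.~David, E.~Durand-Cartagena, A.~Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, \emph{J. Geom. Anal.} 25 (2015), 1211--1239.

\bibitem{DDD} A.~Daniilidis, R.~Deville, E.~Durand-Cartagena, Metric and geometric relaxations of self-contracted curves, arXiv:1802.09637.

\bibitem{DLS} A.~Daniilidis, O.~Ley, S.~Sabourau, Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions, \emph{J. Math. Pures Appl.} 94 (2010), 183--199.

\bibitem{FGP} P.~Frankel, G.~Garrigos, J.~Peypouquet, Splitting methods with variable metric for Kurdyka--\L{}ojasiewicz functions and general convergence rates, \emph{J. Optim. Theory Appl.} 165 (2015), 874--900.

\bibitem{GBR} C.~Gupta, S.~Balakrishnan, A.~Ramdas, Path length bounds for gradient descent and flow, \emph{J. Mach. Learn. Res.} 22 (2021), 1--63.

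\bibitem{MP} P.~Manselli, C.~Pucci, Maximum length of steepest descent curves for quasi-convex functions, \emph{Geom. Dedicata} 38 (1991), 211--227.

\bibitem{R66} R.~T.~Rockafellar, Characterization of the subdifferentials of convex functions, \emph{Pacific J. Math.} 17 (1966), 497--510.

\bibitem{R76} R.~T.~Rockafellar, Monotone operators and the proximal point algorithm, \emph{SIAM J. Control Optim.} 14 (1976), 877--898.

\bibitem{Ryu} E.~K.~Ryu, Nesterov flow may travel infinitely long to converge to a minimizer, arXiv:2604.06651.

\bibitem{SS} M.~V.~Solodov, B.~F.~Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, \emph{Set-Valued Anal.} 7 (1999), 323--345.

\bibitem{ST} E.~Stepanov, Y.~Teplitskaya, Self-contracted curves have finite length, \emph{J. London Math. Soc.} 96 (2017), 455--481.

\bibitem{THG} A.~B.~Taylor, J.~M.~Hendrickx, F.~Glineur, Exact worst-case convergence rates of the proximal gradient method for composite convex minimization, \emph{J. Optim. Theory Appl.} 178 (2018), 455--476.

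\bibitem{Z} V.~Zolotov, Sets with small angles in self-contracted curves, arXiv:1804.00234.

\end{thebibliography}

\end{document}
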